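\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Co}{Co}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{\textbf{Periodic Scenario Trees under Constraints: Necessary and Sufficient Conditions and Sharp Volume Guarantees}}
\author{Claude}
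\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The periodic scenario tree LMIs of Abdelsalam, Subramanian and Engell characterize the robust stabilizability of unconstrained polytopic linear systems. Under state and input constraints they were proposed as a sufficient condition. This work compares the constrained LMIs with all causal controllers. For symmetric polyhedral constraints, we prove that they are also necessary: any compact subset of the interior of the maximal robustly stabilizable set is covered by the convex hull of the ellipsoids at one stage of a single solution. We then determine how much volume is lost by using only the root ellipsoid. Suppose that the system is locally stabilizable, has $n\ge2$ states, and that its constraints have asymmetry at most $\sigma$. Over all periods, the root ellipsoid comes arbitrarily close to the fraction $(\frac{1+\sigma}{2}\lambda_n)^{-n}$ of the volume of the maximal stabilizable set or exceeds it, where $\lambda_n\sim\sqrt{2n/\pi}$ is explicit. This constant is best possible. Finally, an enlarged convex criterion with one off-center ellipsoid is derived. It replaces $\frac{1+\sigma}{2}\lambda_n$ by a constant that is at most $\min\{n,\sqrt{2n\ln(1+\sigma)}\}$, and this constant is also determined exactly.
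\end{abstract}

\section{Introduction}
Linear Matrix Inequalities (LMIs) are the standard tool for controller synthesis for uncertain linear systems \cite{boyd}. A single quadratic Lyapunov function is conservative, and this has led to path-dependent \cite{leedullerud} and graph-based \cite{dellarossa} conditions with many quadratic functions. In \cite{ase}, one quadratic function and one gain are attached to each node of a scenario tree that is restarted every $N$ steps. The main theorem of that paper \cite[Theorem 2]{ase} states that the resulting LMIs are feasible for some $N$ if and only if the system can be stabilized by a Linear Interpolating Tree Periodic Controller (LITPC). In \cite{convex}, the same inequalities were shown to be necessary for stabilizability by arbitrary nonlinear state feedback, and by \cite{memory} controllers with memory add nothing further. For unconstrained systems the tree LMIs are therefore non-conservative.

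For constrained systems, the question is from which initial states the system can be stabilized. Polyhedral methods approximate the set of these states with any accuracy \cite{gutman,blanchini}, but may need very many vertices or facets. Model predictive control often relies on invariant ellipsoids instead \cite{kothare}, or on the larger periodic invariant ellipsoids \cite{leekouv}. Enlarging these ellipsoids is the stated motivation of \cite{ase}. The constrained result there \cite[Theorem 4]{ase} is a sufficient condition, and its ellipsoids are compared with those of \cite{leekouv}. It does not say how far they are from what the best controller can achieve. This paper answers that question.

\subsection{Contributions}
Let $\cR$ be the set of states from which some causal controller, possibly nonlinear and with memory, robustly steers the system to the origin within the constraints.
\begin{itemize}
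\item[1.] The equivalence in \cite[Theorem 2]{ase} is extended to symmetric constraints and to all causal controllers (Theorem \ref{thm:iff}). A single LITPC obtained from the unchanged LMIs of \cite{ase} serves any prescribed compact subset of the interior of $\cR$. If the maximal robust controlled invariant set is bounded and the system is locally stabilizable, one semidefinite program with period $O(\log(1/\varepsilon))$ approximates that set within $\varepsilon$ (Corollary \ref{cor:sdp}). This order cannot be improved.
\item[2.] For locally stabilizable systems with $n\ge2$ states and constraints of asymmetry at most $\sigma<\infty$, the exact worst-case loss of the volume maximization in \cite{ase} is found, when the period is not limited (Theorem \ref{thm:vol}). It is the factor $\frac{1+\sigma}{2}\lambda_n$ per dimension. The comparison is with the whole of $\cR$, and not merely with the largest ellipsoid in $\cR$. The factor does not depend on the uncertainty, on the number of inputs or on the number of constraints.
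\item[3.] Since this loss grows linearly in $\sigma$, a new convex criterion is proposed (Theorem \ref{thm:new}). For every period it is at least as good as that of \cite{ase}. Its exact worst-case loss is at most $\min\{n,\sqrt{2n\ln(1+\sigma)}\}$ per dimension, so it stays bounded for all polyhedral constraints (Theorem \ref{thm:newvol}).
\end{itemize}
The proofs are collected in Appendix \ref{app:proofs}. They use the description of $\cR$ in Appendix \ref{app:trees} and a geometric lemma in Appendix \ref{app:geom}. All examples are worked out analytically.

\subsection{Progress Over Existing Results}
The closest results are \cite{ase} and \cite{convex}. The necessity statements in both concern unconstrained systems, as do \cite{memory} and the cost bounds of \cite{ninite}. Forming the LMI variables as Gram matrices of $n$ trajectories is an idea from \cite{convex}. That construction shrinks the initial set, which is harmless without constraints but does not give Theorem \ref{thm:iff}. Here the Gram factors are rectangular, and new trajectories are inserted at inner nodes, so that different nodes of one tree cover different parts of $\cR$. That $\cR$ can be approximated by other means is known \cite{blanchini}. What is new is that the LMIs and the controller of \cite{ase} lose nothing under symmetric constraints.

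We are not aware of an earlier guarantee for the volume of a periodic invariant ellipsoid relative to $\cR$. Its proof combines three classical ingredients. Averaging over the sphere, and the number $\lambda_n$, come from the theory of projection constants \cite{grunbaum,rutovitz}. The other two are the minimal mean width position \cite{gm} and Urysohn's inequality \cite{schneider}. Affine policies over an ellipsoid whose shape is optimized were used in \cite{zhang}, and the parametrization in Section \ref{sec:affine} follows that idea. Known approximation bounds for affine policies, such as \cite{bg,bb}, concern the cost of two-stage problems with a given uncertainty set.

\subsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\succ$, $\succeq$ denote the orders of symmetric matrices. The closed unit ball of $\mathbb{R}^n$ is $\B$, and $\mu$ is the uniform probability measure on its boundary. The support function of a set is $h_{\cK}(y)=\sup_{x\in\cK}y^\top x$. We write $\Co$, $\inte$ and $\vol$ for convex hull, interior and volume, $e_r$ for a coordinate vector, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ depend on the system and its constraints, but not on $\varepsilon$.

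\subsection{System Description and Preliminaries}
The system and its constraints are
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t,\qquad (x_t,u_t)\in\Y=\{(x,u)\mid Fx+Eu\le\mathbf{1}\},
\end{equation}
with $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. The set $\Y$ may be unbounded, and there may be no constraints at all.
\begin{assumption}
The pair $(A_t,B_t)$ varies arbitrarily in $\Co\{(\bar A_i,\bar B_i)\mid i\in\Gamma\}$, where $\Gamma=\{1,\dots,n_d\}$ and $n_d\ge2$. At time $t$ the state is measured, but $(A_t,B_t)$ is unknown.
\end{assumption}
A known plant is included by listing its single vertex twice.
\begin{definition}
The constraints have asymmetry at most $\sigma\in[1,\infty)$ if $Fx+Eu\ge-\sigma\mathbf{1}$ on $\Y$, that is, $-\Y\subseteq\sigma\Y$. They are symmetric if this holds with $\sigma=1$. The value $\sigma=\infty$ imposes no condition.
\end{definition}
\begin{definition}
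A causal controller chooses $u_t$ as an arbitrary function of $t$, $x_0$ and the pairs $(A_s,B_s)$, $s<t$. The maximal robust controlled invariant set $\cC$ consists of the states $x_0$ from which some causal controller satisfies the constraints at all times for every uncertainty sequence. The maximal stabilizable set $\cR\subseteq\cC$ is defined by also requiring $x_t\to0$ for every such sequence. The system is locally stabilizable if $0\in\inte\cR$.
\end{definition}
Both sets are convex and contain the origin. A set is \emph{robust periodic invariant} with period $N$ if, for all its initial states and all uncertainty sequences, the closed loop satisfies the constraints for $N$ steps and then lies in the set again. Every such set is contained in $\cC$. \emph{Robust exponential stability} on a set means $\|x_t\|\le c\gamma^t\|x_0\|$ for all its initial states and all uncertainty sequences, with fixed $c$ and $\gamma<1$.

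Nodes of the scenario tree are indexed by words $w$ over $\Gamma$. The root is the empty word $\varnothing$, the depth of $w$ is its length $|w|$, and its children are the words $wi$.
\begin{definition}
An admissible tree is a family $(x_w,u_w)\in\Y$ with $x_{wi}=\bar A_ix_w+\bar B_iu_w$ for all $w$ and $i$. It is decaying if $\max_{|w|=t}\|x_w\|\to0$ as $t\to\infty$.
\end{definition}
A nonnegative combination of admissible trees with total weight at most one is admissible. A controller that satisfies the constraints from $x_0$ gives an admissible tree with root $x_0$ when it is restricted to vertex sequences. Conversely, a tree gives a controller by \emph{interpolation} \cite{scokaert,ase}: write $x_t$ as a convex combination $\sum_{|w|=t}\beta_wx_w$ and apply $u_t=\sum_{|w|=t}\beta_wu_w$. Then $(x_t,u_t)\in\Y$, and $x_{t+1}$ is a convex combination of the states at depth $t+1$. Hence all states of an admissible tree lie in $\cC$, and the root of a decaying one lies in $\cR$.

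\section{Non-Conservative Synthesis for Constrained Systems}
In this notation, the constrained LMIs of \cite[Theorem 4]{ase} with period $N$ ask for matrices $L_w$ and symmetric matrices $S_w$, $H_w$ such that
\begin{equation}\label{eq:lmi1}
\begin{pmatrix}S_w&(\bar A_iS_w+\bar B_iL_w)^\top\\ \bar A_iS_w+\bar B_iL_w&S_{wi}\end{pmatrix}\succ0,
\end{equation}
\begin{equation}\label{eq:lmi2}
\begin{pmatrix}H_w&FS_w+EL_w\\(FS_w+EL_w)^\top&S_w\end{pmatrix}\succeq0,\qquad e_r^\top H_we_r\le1,
\end{equation}
for all $|w|<N$, $i\in\Gamma$ and constraint rows $r$. Here $S_w$ stands for $S_0:=S_\varnothing$ when $|w|=N$. The LITPC interpolates the tree generated by the gains $K_w=L_wS_w^{-1}$ and restarts it every $N$ steps. Define
\[
\cP_w=S_w^{1/2}\B,\qquad \cP_0=\cP_\varnothing,\qquad \bP_t=\Co\bigcup_{|w|=t}\cP_w .
\]
Repeating a solution of period $N$ gives a solution for every multiple of $N$, with the same $S_0$. The following sufficiency statement is due to \cite[Theorem 4 and Corollary 2]{ase}.
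\begin{lemma}\label{lem:sound}
Let \eqref{eq:lmi1}, \eqref{eq:lmi2} hold and let $t<N$. The LITPC started at stage $t$ makes $\bP_t$ robust periodic invariant, and the closed loop is robustly exponentially stable on $\bP_t$. In particular, $\bP_t\subseteq\cR$.
\end{lemma}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\noindent\textbf{Main Idea:} Inequality \eqref{eq:lmi1} only requires a child ellipsoid to contain the image of its parent, so a child may be much larger than that image. Starting from a small root ellipsoid, each of the $n_d^t$ nodes of stage $t$ can therefore be stretched towards a different point near the boundary of $\cR$. The remaining stages bring all of these ellipsoids back into the root ellipsoid.

\subsection{Necessary and Sufficient Conditions}
The next lemma turns trajectories into solutions of the LMIs. It needs no rank condition at the inner nodes.
\begin{lemma}\label{lem:lift}
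Let $X_w\in\mathbb{R}^{n\times p}$, $|w|\le N$, and $U_w\in\mathbb{R}^{m\times p}$, $|w|<N$, satisfy the following.
\begin{itemize}
\item[A.] $X_{wi}X_{wi}^\top\succeq(\bar A_iX_w+\bar B_iU_w)(\bar A_iX_w+\bar B_iU_w)^\top$ for $|w|<N$ and $i\in\Gamma$.
\item[B.] Every row of $FX_w+EU_w$ has norm less than one for $|w|<N$.
\item[C.] $X_wX_w^\top\prec X_\varnothing X_\varnothing^\top$ for $|w|=N$.
\end{itemize}
Then \eqref{eq:lmi1}, \eqref{eq:lmi2} have a solution with $S_0=X_\varnothing X_\varnothing^\top$ and $S_w\succ X_wX_w^\top$ for $1\le|w|<N$.
\end{lemma}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\begin{theorem}\label{thm:iff}
Let the constraints be symmetric and let $\cK$ be a nonempty compact set. Then $\cK\subset\inte\cR$ if and only if there exist $0\le t<N$ and a solution of \eqref{eq:lmi1}, \eqref{eq:lmi2} with $\cK\subset\inte\bP_t$. In that case the LITPC satisfies the constraints and is robustly exponentially stabilizing on $\cK$. If $\cK$ is a single point, one can take $t=0$.
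\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}
\begin{remark}
Without constraints and with $\cK=\{0\}$, this is \cite[Theorem 2]{ase} in the strengthened form of \cite{convex,memory}. For asymmetric constraints, \eqref{eq:lmi2} gives the same conditions on $S_w,L_w$ for $\Y$ as for $\Y\cap(-\Y)$. Theorem \ref{thm:iff}, applied to $\Y\cap(-\Y)$, then describes what the LMIs can certify.
\end{remark}

\subsection{Computation by a Single Semidefinite Program}
A solution with a nearly maximal set $\bP_t$ can be found with a linear objective. For unit vectors $y_v$, $v\in\Gamma^t$, consider
\begin{equation}\label{eq:sdp}
\text{maximize }\sum_{|v|=t}y_v^\top S_vy_v\qquad\text{subject to: }\eqref{eq:lmi1},\eqref{eq:lmi2}.
\end{equation}
\begin{corollary}\label{cor:sdp}
Let the constraints be symmetric, let the system be locally stabilizable, and let $\cC\subseteq D\B$. For $\varepsilon\in(0,\frac12)$ there exist $t<N=O(\log(1/\varepsilon))$ such that the $y_v$ can be chosen as an $(\varepsilon/D)$-net of the unit sphere and, for every such choice, any solution within $\varepsilon^2$ of the supremum in \eqref{eq:sdp} satisfies
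\[
\bP_t\subseteq\cC\subseteq\bP_t+4\varepsilon\B .
\]
\end{corollary}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}
For a fixed system, the number of LMIs is thus polynomial in $1/\varepsilon$. The logarithmic period is necessary in general.
\begin{Example}
Let $x_{t+1}=2x_t-u_t$ with $x_t,u_t\in[-1,1]^2$, so that $\cC=[-1,1]^2$. Since $\tr S_0\le2$, one of the corners $c=(1,\pm1)^\top$ has $c^\top S_0c\le2$. Hence $2-c^\top x\ge2-\sqrt2$ on $\cP_0$. The quantity $2-c^\top x$ at most doubles in one step, and every point of $\bP_t$ is steered into $\cP_0$ within $N$ steps. So the distance from $c$ to $\bP_t$ is at least $(\sqrt2-1)2^{-N}$, for every solution and every $t$.
\end{Example}

\section{Volume of the Certified Ellipsoids}
A terminal set for predictive control should have a simple description. For this reason \cite{ase} uses only $\cP_0$ and solves
\begin{equation}\label{eq:logdet}
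\text{minimize }-\log\det S_0\qquad\text{subject to: }\eqref{eq:lmi1},\eqref{eq:lmi2}.
\end{equation}
Throughout this section $n\ge2$. Define
\[
\lambda_n=n\int|\theta_1|\,d\mu(\theta)=\frac{2\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)},\qquad
\ell_\sigma(s)=n\Big(s+(1+\sigma)\int(\theta_1-s)_+\,d\mu(\theta)\Big),
\]
where $\Gamma(\cdot)$ is the gamma function, and set $\ell_\infty(1)=n$. Then $\ell_\sigma(0)=\frac{1+\sigma}2\lambda_n$, $\lambda_2=4/\pi$ and $\lambda_3=3/2$. Log-convexity of the gamma function gives $\sqrt{2n/\pi}\le\lambda_n\le\sqrt{2(n+1)/\pi}$.

\subsection{Affine Scenario Trees}\label{sec:affine}
Consider trees with states $c_w+X_w\xi$ and inputs $g_w+U_w\xi$, where $\xi\in\B$ and $X_w\in\mathbb{R}^{n\times n}$. They are admissible for all $\xi\in\B$ if and only if
\begin{equation}\label{eq:aff1}
c_{wi}=\bar A_ic_w+\bar B_ig_w,\qquad X_{wi}=\bar A_iX_w+\bar B_iU_w,
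\end{equation}
\begin{equation}\label{eq:aff2}
e_r^\top(Fc_w+Eg_w)+\|(FX_w+EU_w)^\top e_r\|\le1
\end{equation}
for all $w$, $i$ and $r$. The following lemma is the key step. It converts arbitrary trees on a polytope into an affine tree on an ellipsoid, with a controlled loss of volume.
\begin{lemma}\label{lem:avg}
Let the asymmetry be at most $\sigma\in[1,\infty]$, and let $s\in\mathbb{R}$, with $s=1$ if $\sigma=\infty$. Let $\cK$ be a polytope with nonempty interior, and let an admissible tree be given at each of its vertices. Denote by $b_w$ the largest norm of the state at node $w$ among these trees. Then \eqref{eq:aff1}, \eqref{eq:aff2} have a solution with $X_\varnothing=X_\varnothing^\top\succ0$ and
\[
\vol(X_\varnothing\B)\ge\frac{\vol\cK}{\ell_\sigma(s)^n},\qquad \|X_w\|\le\frac{n\,b_w}{\ell_\sigma(s)},\qquad\|c_w\|\le\frac{n|s|\,b_w}{\ell_\sigma(s)} .
\]
If $s=0$, all $c_w$ and $g_w$ vanish.
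\end{lemma}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

\subsection{Exact Worst-Case Loss Using LITPC}
Let $V$ be the supremum of $\vol\cP_0$ over all periods and all solutions of \eqref{eq:lmi1}, \eqref{eq:lmi2}.
\begin{theorem}\label{thm:vol}
Let $n\ge2$ and $\sigma\in[1,\infty)$.
\begin{itemize}
\item[A.] For every locally stabilizable system whose constraints have asymmetry at most $\sigma$,
\begin{equation}\label{eq:vol}
\Big(\frac{1+\sigma}2\,\lambda_n\Big)^{-n}\vol\cR\ \le\ V\ \le\ \vol\cR .
\end{equation}
If $\cC$ is bounded, then $\vol\cR=\vol\cC$, and a period $N=O(\log(1/\varepsilon))$ attains $1-\varepsilon$ times the lower bound.
\item[B.] The number $\lambda_n$ in \eqref{eq:vol} cannot be decreased, even for known plants whose only constraints are $u_t\in[-\sigma,1]^m$.
\item[C.] For known plants with a single input $u_t\in[-\sigma,1]$, it cannot be decreased if $n=2$, and it cannot be decreased below $\sqrt{2n/\pi}$ for any even $n$.
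\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}
For example, for every locally stabilizable planar system with symmetric constraints, $V$ is at least $\pi^2/16\approx61.7\%$ of the area of $\cR$. No larger percentage is valid for all such systems.

\subsection{Synthesis for Asymmetric Constraints}
The factor $1+\sigma$ in \eqref{eq:vol} cannot be avoided by ellipsoids centered at the origin (see Example \ref{ex:box}). We therefore add an off-center ellipsoid $\cQ=c_\varnothing+X_\varnothing\B$, which an affine tree steers into $\cP_0$. With scalar variables $\tau_w$, this is enforced by the usual LMI for the inclusion of ellipsoids \cite{boyd}:
\begin{equation}\label{eq:aff3}
\begin{pmatrix}S_0&c_w&X_w\\c_w^\top&1-\tau_w&0\\X_w^\top&0&\tau_w\I\end{pmatrix}\succeq0\qquad\text{for }|w|=N .
\end{equation}
The proposed program is
\begin{equation}\label{eq:new}
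\text{minimize }-\log\det X_\varnothing\qquad\text{subject to: }X_\varnothing=X_\varnothing^\top\succ0,\ \eqref{eq:lmi1},\eqref{eq:lmi2},\eqref{eq:aff1},\eqref{eq:aff2},\eqref{eq:aff3},
\end{equation}
where \eqref{eq:aff1}, \eqref{eq:aff2} are imposed for $|w|<N$. It is jointly convex in all variables. It uses the same tree as \eqref{eq:logdet}, and the number of variables has the same order.
\begin{theorem}\label{thm:new}
For arbitrary constraints of the form \eqref{eq:sys}, the following hold.
\begin{itemize}
\item[A.] Every feasible point of \eqref{eq:new} defines an interpolating tree controller of period $N$ for which $\Co(\cP_0\cup\cQ)$ is robust periodic invariant. The closed loop is robustly exponentially stable on this set.
\item[B.] Every solution of \eqref{eq:lmi1}, \eqref{eq:lmi2} extends to a feasible point of \eqref{eq:new} with the same period and $\cQ=\cP_0$.
\item[C.] Both $0$ and $\bar x$ lie in $\inte\cR$ if and only if, for some $N$, \eqref{eq:new} has a feasible point with $\bar x\in\inte\cQ$.
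\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

Let $V'$ be the supremum of $\vol\cQ$ over all periods and all feasible points of \eqref{eq:new}. Define
\[
\Lambda_n(\sigma)=\min_{s\in\mathbb{R}}\ell_\sigma(s)\quad(\sigma<\infty),\qquad\Lambda_n(\infty)=n .
\]
The minimum is the conditional value-at-risk formula of \cite{ru}: $\Lambda_n(\sigma)/n$ is the mean of $\theta_1$ over the spherical cap of measure $1/(1+\sigma)$ around $e_1$.
\begin{theorem}\label{thm:newvol}
Let $n\ge2$ and $\sigma\in[1,\infty]$. For every locally stabilizable system whose constraints have asymmetry at most $\sigma$,
\[
V'\ge\Lambda_n(\sigma)^{-n}\vol\cR,\qquad\text{and}\qquad\Lambda_n(\sigma)\le\min\Big\{n,\ \sqrt{2n\ln(1+\sigma)},\ \frac{1+\sigma}2\lambda_n\Big\}.
\]
The number $\Lambda_n(\sigma)$ in the volume bound cannot be decreased. If $\cC$ is bounded, a period $N=O(\log(1/\varepsilon))$ attains $1-\varepsilon$ times this bound.
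\end{theorem}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}
In the plane, $\Lambda_2(\sigma)=2\sin(\varphi)/\varphi$ with $\varphi=\pi/(1+\sigma)$. For $\sigma=9$, the worst-case loss per dimension falls from about $6.37$ for \eqref{eq:logdet} to about $1.97$ for \eqref{eq:new}.

\begin{Example}\label{ex:box}
Let $x_{t+1}=2x_t-u_t$ with $u_t\in[-\sigma,1]^n$, so that $\cR=(-\sigma,1)^n$. An ellipsoid in $\cR$ that is centered at the origin lies in $[-1,1]^n$, and so has volume at most $\vol\B$. Every method that produces such ellipsoids loses here at least the factor $(1+\sigma)(\vol\B)^{-1/n}\sim\frac{1+\sigma}2\sqrt{2n/(\pi e)}$ per dimension. As $n\to\infty$, the worst-case loss of \eqref{eq:logdet} is therefore within a factor $\sqrt e$ of that of the best such method.

Now let the input be constant in time, with values in the ball inscribed in $[-\sigma,1]^n$. The initial state $(1-2^{-N})u$ reaches the origin in $N$ steps. Hence \eqref{eq:new} certifies a ball $\cQ$ of radius $(1-2^{-N})\frac{1+\sigma}2$. The gain over \eqref{eq:logdet} is unbounded in $\sigma$, already for $N=1$.
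\end{Example}

\section{Conclusion}
For symmetric constraints, the periodic scenario tree LMIs were shown to be non-conservative with respect to all causal controllers, provided that the convex hull of a stage is used as the certified set. When only the root ellipsoid is used, a loss of volume can remain for all periods, and its worst-case value was found exactly. The part of this loss that is caused by asymmetric constraints was reduced by a convex criterion with one additional ellipsoid, whose worst-case loss was also found exactly. The size of all the programs is exponential in the period, and the constants in the period bounds depend on the system. The results thus settle what these criteria can achieve, but do not provide algorithms that are polynomial in the state dimension.

\begin{thebibliography}{99}
\bibitem{ase} Y. Abdelsalam, S. Subramanian, S. Engell. Periodic scenario trees: a novel framework for robust periodic invariance and stabilization of constrained uncertain linear systems. arXiv:2405.16543, 2024.
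\bibitem{convex} T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759, 2025.
\bibitem{memory} T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.
\bibitem{bb} D. Bertsimas, H. Bidkhori. On the performance of affine policies for two-stage adaptive optimization: a geometric perspective. \emph{Math. Program.} 153, 2015.
\bibitem{bg} D. Bertsimas, V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Math. Program.} 134, 2012.
\bibitem{blanchini} F. Blanchini. Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. \emph{IEEE Trans. Automat. Control} 39, 1994.
\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
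\bibitem{dellarossa} M. Della Rossa, T. Alves Lima, M. Jungers, R. M. Jungers. Graph-based conditions for feedback stabilization of switched and LPV systems. \emph{Automatica} 160, 2024.
\bibitem{gm} A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.} 117, 2000.
\bibitem{grunbaum} B. Gr\"unbaum. Projection constants. \emph{Trans. Amer. Math. Soc.} 95, 1960.
\bibitem{gutman} P.-O. Gutman, M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Trans. Automat. Control} 31, 1986.
\bibitem{hu} J. Hu, J. Shen, D. Lee. Resilient stabilization of switched linear control systems against adversarial switching. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{kothare} M. V. Kothare, V. Balakrishnan, M. Morari. Robust constrained model predictive control using linear matrix inequalities. \emph{Automatica} 32, 1996.
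\bibitem{leedullerud} J.-W. Lee, G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica} 42, 2006.
\bibitem{leekouv} Y. I. Lee, B. Kouvaritakis. Constrained robust model predictive control based on periodic invariance. \emph{Automatica} 42, 2006.
\bibitem{ninite} L. Ninite, A. Banse, G. O. Berger, R. M. Jungers. Robust optimal control of arbitrarily switched systems: a path-complete framework. arXiv:2607.15055, 2026.
\bibitem{ru} R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem{rutovitz} D. Rutovitz. Some parameters associated with finite-dimensional Banach spaces. \emph{J. London Math. Soc.} 40, 1965.
\bibitem{sawa} J. Sawa. The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$. \emph{Studia Math.} 81, 1985.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
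\bibitem{darup} M. Schulze Darup, M. M\"onnigmann. On general relations between null-controllable and controlled invariant sets for linear constrained systems. \emph{Proc. IEEE Conf. Decision and Control}, 2014.
\bibitem{scokaert} P. O. M. Scokaert, D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. \emph{IEEE Trans. Automat. Control} 43, 1998.
\bibitem{zhang} X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, J. Lygeros. Robust optimal control with adjustable uncertainty sets. \emph{Automatica} 75, 2017.
\end{thebibliography}

\appendix
\section{Characterization of the Stabilizable Set Using Scenario Trees}\label{app:trees}
The two lemmas below adapt known facts to the present setting. For the passage from convergence to uniform convergence without constraints, see \cite{hu}. For the relation between $\cC$ and $\cR$ for known plants, see \cite{darup}.
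\begin{lemma}\label{lem:decay}
If $0\in\inte\cR$, every $x\in\cR$ is the root of a decaying admissible tree.
\end{lemma}
\begin{proof}
Choose $\varrho>0$ such that $\mathcal{O}=\Co\{\pm\varrho e_j\}\subseteq\cR$, and call the vertices of this set $z^1,\dots,z^{2n}$. Every $x\in\cR$ is the root of an admissible tree whose states tend to zero along each path. On each path, mark the first node of positive depth whose state is in $\frac12\mathcal{O}$. By K\"onig's lemma there are finitely many marked nodes. Write the state at a marked node as $\sum_k\gamma_kz^k$, with $\gamma_k\ge0$ and $\sum_k\gamma_k\le\frac12$.

Do this for $x=z^1,\dots,z^{2n}$, and let $T$ bound the depths of the marked nodes. Define trees $\mathcal{T}^1,\dots,\mathcal{T}^{2n}$ simultaneously as follows. Before its marked nodes, $\mathcal{T}^l$ is the given tree for $z^l$. Its subtree at a marked node is $\sum_k\gamma_k\mathcal{T}^k$. Since marked nodes have positive depth, entries at depth $t$ refer only to entries at smaller depths. By induction on the depth, the trees are well defined and admissible.

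Let $a_t$ be the largest norm of a state at depth $t$ in these trees. For $t\ge T$ we have $a_t\le\frac12\max_{t-T\le s<t}a_s$, so $a_t\to0$. For a general $x\in\cR$, attach the combinations $\sum_k\gamma_k\mathcal{T}^k$ at its finitely many marked nodes.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $0\in\inte\cR$ and $\cC\subseteq D\B$. There exist $T\ge1$ and $q\in(0,1)$ such that, for every $\varepsilon\in(0,1)$, every $x\in(1-\varepsilon)\cC$ is the root of an admissible tree with
\[
\|x_w\|\le Dq^j/\varepsilon\qquad\text{whenever }|w|=jT .
\]
Moreover, $\inte\cC\subseteq\cR$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ with $\eta\cC\subseteq\mathcal{O}$. Combining the trees $\mathcal{T}^k$, we find $T$ such that every point of $\eta\cC$ has an admissible tree whose states at depth $T$ lie in $\frac\eta2\cC$. We call this its contracting tree.

Let $x=sy$ with $y\in\cC$ and $0<s<1$. We construct a tree for $x$ whose states at depth $T$ lie in $s'\cC$, where $s'$ depends only on $s$. If $s\le\eta$, multiply the contracting tree of $\eta y$ by $s/\eta$, which gives $s'=s/2$. If $s>\eta$, put $a=(1-s)/(1-\eta)$, so that $x=(1-a)y+a\eta y$. Combine an admissible tree of $y$ with the contracting tree of $\eta y$, using the weights $1-a$ and $a$. This gives $s'=s-a\eta/2$, and hence $1-s'\ge(1+\eta/2)(1-s)$. In both cases,
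\[
\frac{s'}{1-s'}\le q\,\frac{s}{1-s},\qquad q=\frac2{2+\eta}.
\]
Start from $s=1-\varepsilon$ and repeat the construction every $T$ steps. The states at depth $jT$ lie in $s_j\cC$ with $s_j\le q^j/\varepsilon$. For large $j$ they lie in $\mathcal{O}$, where decaying trees can be attached. Thus $(1-\varepsilon)\cC\subseteq\cR$ for every $\varepsilon$, which proves the last claim.
\end{proof}

\section{Proofs}\label{app:proofs}
\textbf{Proof of Lemma \ref{lem:sound}:}
\begin{proof}
By Schur complements, \eqref{eq:lmi1} and \eqref{eq:lmi2} give
\begin{equation}\label{eq:schur}
(\bar A_i+\bar B_iK_w)S_w(\bar A_i+\bar B_iK_w)^\top\prec S_{wi},\qquad\|S_w^{1/2}(F+EK_w)^\top e_r\|\le1 .
\end{equation}
So there is $\gamma<1$ with $(\bar A_i+\bar B_iK_w)\cP_w\subseteq\gamma\cP_{wi}$ for all $w,i$, and $(x,K_wx)\in\Y$ for $x\in\cP_w$. Given an initial state in $\bP_t$, take the least $s\in[0,1]$ such that it lies in $s\bP_t$. Write it as a convex combination of points $x_v\in s\cP_v$, $|v|=t$. Propagate these points with the gains $K_w$ and interpolate, restarting at the root at the end of each period. The constraints hold, and after $k$ steps the state lies in $\gamma^ks\,\bP_{(t+k)\bmod N}$. All the sets $\bP_t$ are compact neighborhoods of the origin, so the claims follow.
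\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:lift}:}
\begin{proof}
Fix $a>\max_i\|\bar A_i\|^2$. For $\epsilon>0$, let $\epsilon_0=0$ and $\epsilon_t=\epsilon a^t$ for $t\ge1$. For $|w|=t<N$, put $G_w=FX_w+EU_w$ and
\[
S_w=X_wX_w^\top+\epsilon_t\I,\qquad L_w=U_wX_w^\top,\qquad H_w=G_wG_w^\top+\epsilon_tFF^\top .
\]
By B and C, we can take $\epsilon$ so small that all diagonal entries of the $H_w$ are at most one and $S_0\succeq X_wX_w^\top+\epsilon_N\I$ for $|w|=N$. The matrix in \eqref{eq:lmi2} equals
\[
\begin{pmatrix}G_w\\X_w\end{pmatrix}\begin{pmatrix}G_w\\X_w\end{pmatrix}^\top+\epsilon_t\begin{pmatrix}F\\ \I\end{pmatrix}\begin{pmatrix}F\\ \I\end{pmatrix}^\top\succeq0 .
\]
Let $Y=\bar A_iX_w+\bar B_iU_w$. By A, the matrix in \eqref{eq:lmi1} is bounded below by
\[
\begin{pmatrix}X_w\\Y\end{pmatrix}\begin{pmatrix}X_w\\Y\end{pmatrix}^\top+\begin{pmatrix}\epsilon_t\I&\epsilon_t\bar A_i^\top\\ \epsilon_t\bar A_i&\epsilon_{t+1}\I\end{pmatrix}.
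\]
For $t\ge1$ the second term is positive definite by the choice of $a$. For $t=0$ the quadratic form of the sum at $(y,y')$ is $\|X_\varnothing^\top y+Y^\top y'\|^2+\epsilon_1\|y'\|^2$. It vanishes only at zero, because $X_\varnothing X_\varnothing^\top\succ0$ by C.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:iff}:}
\begin{proof}
Sufficiency and the properties of the LITPC follow from Lemma \ref{lem:sound}. For necessity, let $\cK\subset\inte\cR$. The set $\cR$ is convex and symmetric, so $0\in\inte\cR$. Choose $\varrho>0$ with $\varrho e_1,\dots,\varrho e_n\in\cR$.

The compact set $\cK$ lies in a polytope whose vertices are in $\inte\cR$. Since $n_d\ge2$, there exist $t$, a number $\vartheta\in(0,1)$ and points $z^v\in\cR$, indexed by $v\in\Gamma^t$ with repetitions allowed, such that $\cK\subseteq\Co\{\vartheta z^v\}$. If $\cK$ is a point, take $t=0$. Choose $\delta>0$ with $n\delta^2+\vartheta^2<1$.

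By Lemma \ref{lem:decay}, there are decaying admissible trees $(x^j_w,u^j_w)$ with roots $\varrho e_j$, and $(\hat x^v_w,\hat u^v_w)$ with roots $z^v$. Define matrices with $n+1$ columns by
\begin{equation}\label{eq:inject}
\begin{pmatrix}X_w\\U_w\end{pmatrix}=\begin{pmatrix}\delta x^1_w&\cdots&\delta x^n_w&\vartheta\hat x^v_{w'}\\ \delta u^1_w&\cdots&\delta u^n_w&\vartheta\hat u^v_{w'}\end{pmatrix}\qquad\text{if }w=vw',\ |v|=t .
\end{equation}
For $|w|<t$, use the same first $n$ columns and a zero last column. We check the conditions of Lemma \ref{lem:lift}.

Condition A holds with equality, except in the step from depth $t-1$ to depth $t$. There the left side has the additional term $\vartheta^2z^vz^{v\top}\succeq0$. By symmetry, all entries of $Fx+Eu$ lie in $[-1,1]$ for $(x,u)\in\Y$. So every row of $FX_w+EU_w$ has squared norm at most $n\delta^2+\vartheta^2<1$, which is B. Finally, $X_\varnothing X_\varnothing^\top\succeq\delta^2\varrho^2\I$ and all trees decay, so C holds for large $N>t$.

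The resulting solution satisfies $S_v\succ\vartheta^2z^vz^{v\top}$ for $|v|=t$. For $t\ge1$ this is part of Lemma \ref{lem:lift}, and for $t=0$ it follows from $S_0=\delta^2\varrho^2\I+\vartheta^2z^\varnothing z^{\varnothing\top}$. Hence $\vartheta z^v\in\inte\cP_v$, and $\cK\subset\inte\bP_t$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:sdp}:}
\begin{proof}
Take $T,q$ from Lemma \ref{lem:rate}. Let $t$ be the least positive multiple of $T$ with $n_d^t\ge(1+2D/\varepsilon)^n$. The standard volume bound gives an $(\varepsilon/D)$-net with at most this many points. Put $h_v=h_{\cC}(y_v)$ and $\zeta=\min\{\frac14,\varepsilon^2/(6D^2n_d^t)\}$.

Use \eqref{eq:inject} with $\vartheta=1-\zeta$ and $\delta=\sqrt{\zeta/n}$, with $\varrho e_j\in\frac12\cC$, and with points $z^v\in(1-\zeta)\cC$ such that $y_v^\top z^v\ge(1-2\zeta)h_v$. Take all trees from Lemma \ref{lem:rate}. At depth $N=t+jT$ every column of $X_w$ has norm at most $Dq^j/\zeta$. Thus condition C of Lemma \ref{lem:lift} holds once $\sqrt{n+1}\,Dq^j/\zeta<\delta\varrho$. This is achieved with $j\ge1$ and $N=O(\log(1/\varepsilon))$. The resulting solution has $y_v^\top S_vy_v\ge(1-6\zeta)h_v^2$, so the supremum in \eqref{eq:sdp} is at least $\sum_vh_v^2-\varepsilon^2$.

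Every solution has $\cP_v\subseteq\cC$, so each term $h_v^2-y_v^\top S_vy_v$ is nonnegative. For a solution within $\varepsilon^2$ of the supremum, these terms sum to at most $2\varepsilon^2$. Hence $h_{\cC}(y_v)-h_{\bP_t}(y_v)\le\sqrt2\,\varepsilon$ for every $v$. Both support functions are $D$-Lipschitz, so $h_{\cC}-h_{\bP_t}\le(2+\sqrt2)\varepsilon$ on the unit sphere.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:avg}:}
\begin{proof}
Write $\ell=\ell_\sigma(s)$. Let $z(\theta)$ be the vertex selection of Lemma \ref{lem:geom}, and let $(x_w(\theta),u_w(\theta))$ be the given tree with root $z(\theta)$. Set
\[
\begin{pmatrix}c_w\\g_w\end{pmatrix}=\frac{ns}\ell\int\begin{pmatrix}x_w(\theta)\\u_w(\theta)\end{pmatrix}d\mu,\qquad
\begin{pmatrix}X_w\\U_w\end{pmatrix}=\frac n\ell\int\begin{pmatrix}x_w(\theta)\\u_w(\theta)\end{pmatrix}\theta^\top d\mu .
\]
The equations \eqref{eq:aff1} and the norm bounds are immediate. Lemma \ref{lem:geom} gives $\det X_\varnothing\ge\ell^{-n}\vol\cK/\vol\B$.

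To prove \eqref{eq:aff2}, fix $w$, $r$ and a unit vector $\xi$. Let $y(\theta)=e_r^\top(Fx_w(\theta)+Eu_w(\theta))$ and $\phi(\theta)=s+\xi^\top\theta$. Then
\[
e_r^\top\big(F(c_w+X_w\xi)+E(g_w+U_w\xi)\big)=\frac n\ell\int\phi\,y\,d\mu .
\]
If $\sigma<\infty$, then $-\sigma\le y\le1$. By the symmetry of $\mu$,
\[
\int\phi\,y\,d\mu\le\int\big(\phi_++\sigma(-\phi)_+\big)d\mu=s+(1+\sigma)\int(\theta_1-s)_+\,d\mu=\frac\ell n .
\]
This formula also shows that $\ell>0$. If $\sigma=\infty$ and $s=1$, then $\phi\ge0$ and $y\le1$, so the integral is at most $1=\ell/n$. Maximizing over $\xi$ gives \eqref{eq:aff2}.

By the polar decomposition, there is an orthogonal matrix $O$ such that $X_\varnothing O$ is symmetric and positive definite. Multiplying all $X_w$ and $U_w$ by $O$ from the right preserves the other properties.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:vol}:}
\begin{proof}
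\emph{Part A.} The upper bound follows from Lemma \ref{lem:sound}. Let $\cK\subseteq\cR$ be a polytope with nonempty interior, and take decaying trees at its vertices by Lemma \ref{lem:decay}. Apply Lemma \ref{lem:avg} with $s=0$, and multiply all $X_w,U_w$ by a number $\kappa\in(0,1)$. Conditions A and B of Lemma \ref{lem:lift} follow from \eqref{eq:aff1} and \eqref{eq:aff2}. Condition C holds for large $N$, because $X_\varnothing$ is invertible and the trees decay. Hence $V\ge\kappa^n\ell_\sigma(0)^{-n}\vol\cK$. Let $\kappa\to1$ and take the supremum over $\cK$. Since $\cR$ is convex, this proves \eqref{eq:vol}, also when $\vol\cR=\infty$.

If $\cC$ is bounded, $\vol\cR=\vol\cC$ by Lemma \ref{lem:rate}. For small $\zeta>0$, take $\kappa=1-\zeta$ and a polytope $\cK\subseteq(1-\zeta)\cC$ with $\vol\cK\ge(1-2\zeta)^n\vol\cC$. Use the trees of Lemma \ref{lem:rate}. The determinant of $X_\varnothing$ is bounded below and its norm is bounded above, uniformly in $\zeta$. Its least singular value is therefore bounded below. At depth $jT$ we have $\|X_w\|=O(q^j/\zeta)$, so condition C holds with $N=O(\log(1/\zeta))$. Taking $\zeta=\varepsilon/(3n)$ proves the claim.

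\emph{A family of plants.} Let $a>1$, let $Q$ be orthogonal, and let $W=\frac1m(p_1\ \cdots\ p_m)$ with unit vectors $p_l$. Consider the known plant
\begin{equation}\label{eq:plant}
x_{t+1}=aQ\big(x_t-(1-a^{-1})Wu_t\big),\qquad u_t\in\mathbb{U},
\end{equation}
where $\mathbb{U}$ is a polytope whose defining inequalities include $u_l\le1$ for all $l$. Its trajectories satisfy
\begin{equation}\label{eq:unroll}
x_0=(1-a^{-1})\sum_{t<N}a^{-t}Q^{-t}Wu_t+a^{-N}Q^{-N}x_N .
\end{equation}
Setting $x_N=0$ and letting $N\to\infty$ shows that the closure of $\cR$ contains the convex set with support function
\begin{equation}\label{eq:supp}
h(y)=(1-a^{-1})\sum_{t\ge0}a^{-t}h_{W\mathbb{U}}(Q^ty).
\end{equation}

Take any solution of \eqref{eq:lmi1}, \eqref{eq:lmi2}, and follow one path of the tree. Let $X_t$ and $U_t$ be the closed-loop state and input matrices along this path, starting from $X_0=S_0^{1/2}$. By \eqref{eq:schur}, the rows of $U_t$ have norm at most one, and $X_N=S_0^{1/2}C$ with $\|C\|\le1$. Hence $\tr(Q^{-t}WU_t)\le1$ and $\tr(Q^{-N}X_N)\le\tr S_0^{1/2}$. Taking traces in the matrix form of \eqref{eq:unroll} gives $\tr S_0^{1/2}\le1-a^{-N}+a^{-N}\tr S_0^{1/2}$. Therefore
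\begin{equation}\label{eq:trace}
\tr S_0^{1/2}\le1,\qquad V\le n^{-n}\vol\B,
\end{equation}
where the second bound is the inequality of arithmetic and geometric means. Consequently, if $h\ge\rho>0$ on the unit sphere, the plant is locally stabilizable and $V\le(n\rho)^{-n}\vol\cR$. For $\mathbb{U}=[-\sigma,1]^m$ the asymmetry is at most $\sigma$, and
\[
h_{W\mathbb{U}}(y)=\frac1m\sum_l\Big(\frac{1+\sigma}2|y^\top p_l|+\frac{1-\sigma}2\,y^\top p_l\Big).
\]

\emph{Part B.} Take $a=2$ and $Q=\I$, and let the empirical measures of $p_1,\dots,p_m$ converge weakly to $\mu$ as $m\to\infty$. Then $h=h_{W\mathbb{U}}$ converges to $\frac{1+\sigma}2\lambda_n/n$ on the unit sphere. The convergence is uniform, since the functions have a common Lipschitz constant. So $n\rho$ can be made arbitrarily close to $\frac{1+\sigma}2\lambda_n$.

\emph{Part C.} Identify $\mathbb{R}^n$ with $\mathbb{C}^{n/2}$. Take $m=1$ and $p_1=\sqrt{2/n}\,(1,\dots,1)$. Let $Q$ rotate the coordinates by angles that, together with $\pi$, are linearly independent over the rationals. By Weyl's equidistribution theorem, and since Ces\`aro convergence implies Abel convergence, \eqref{eq:supp} converges as $a\downarrow1$ to
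\[
\frac{1+\sigma}2\sqrt{\frac2n}\ \mathbb{E}\Big|\operatorname{Re}\sum_ky_k\omega_k\Big|=\frac{1+\sigma}2\sqrt{\frac2n}\ \frac2\pi\ \mathbb{E}\Big|\sum_ky_k\omega_k\Big| .
\]
Here the $\omega_k$ are independent and uniform on the unit circle. The convergence is again uniform on the unit sphere. For $n=2$ the last expectation equals one, so $n\rho$ approaches $\frac{1+\sigma}2\cdot\frac4\pi$. For general even $n$, Sawa's inequality \cite{sawa} states that $\mathbb{E}|\sum_ky_k\omega_k|\ge\frac{\sqrt\pi}2\|y\|$. So $n\rho$ can be made arbitrarily close to $\frac{1+\sigma}2\sqrt{2n/\pi}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:new}:}
\begin{proof}
\emph{Part A.} Let $|w|=N$, $\xi\in\B$ and $x=c_w+X_w\xi$. Evaluate the quadratic form in \eqref{eq:aff3} at $(S_0^{-1}x,-1,-\xi)$. Since $\tau_w\ge0$, we obtain $x^\top S_0^{-1}x\le1-\tau_w+\tau_w\|\xi\|^2\le1$. Thus $x\in\cP_0$.

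At the start of a period, use the LITPC if the state is in $\cP_0$. Otherwise write the state as $(1-\beta)x'+\beta(c_\varnothing+X_\varnothing\xi)$, with $x'\in\cP_0$, $\xi\in\B$ and $\beta\in[0,1]$. Interpolate the same combination of the LITPC tree of $x'$ and the affine tree of $\xi$. This tree is admissible up to depth $N$, and its leaves are in $\cP_0$. So the state is in $\cP_0$ after one period. The states during this period are uniformly bounded, and initial states outside $\cP_0$ are bounded away from zero. Exponential stability therefore follows from Lemma \ref{lem:sound}.

\emph{Part B.} Take $c_w=0$, $g_w=0$, $X_\varnothing=S_0^{1/2}$, $U_w=K_wX_w$ and $\tau_w=1$. By \eqref{eq:schur} and induction, $X_wX_w^\top\preceq S_w$ for $|w|\le N$. This gives \eqref{eq:aff2} and \eqref{eq:aff3}.

\emph{Part C.} Sufficiency follows from part A. For necessity, we first show that $0\in\inte\cR$ implies feasibility of \eqref{eq:lmi1}, \eqref{eq:lmi2} for arbitrary constraints. Use only the first $n$ columns in \eqref{eq:inject}. Condition A of Lemma \ref{lem:lift} holds with equality. Condition C holds for some period $N_0$, independently of $\delta$, and then condition B holds for small $\delta$. Fix the resulting $S_0$, which is available for all multiples of $N_0$.

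Write $\bar x=\vartheta z$ with $z\in\cR$ and $\vartheta\in(0,1)$. Let $(c_w,g_w)$ be $\vartheta$ times a decaying admissible tree of $z$. Choose a multiple $N$ of $N_0$ with $2c_wc_w^\top\prec S_0$ for $|w|=N$. With $U_w=0$, $\tau_w=\frac12$ and $X_\varnothing=\delta'\I$, the conditions \eqref{eq:aff2} and \eqref{eq:aff3} hold for small $\delta'>0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:newvol}:}
\begin{proof}
\emph{The constant.} For $\sigma<\infty$, the convex function $\ell_\sigma$ is minimal at the point $s_\sigma$ with $\mu(\theta_1>s_\sigma)=1/(1+\sigma)$. Therefore
\[
\Lambda_n(\sigma)=n(1+\sigma)\int_{\theta_1>s_\sigma}\theta_1\,d\mu ,
\]
which tends to $n$ as $\sigma\to\infty$. The values $s=1$ and $s=0$ give two of the stated upper bounds. The even moments of $\theta_1$ are at most those of a centered Gaussian variable with variance $1/n$. By Jensen's inequality on the cap, for $k>0$,
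\[
e^{k\Lambda_n(\sigma)/n}\le(1+\sigma)\int e^{k\theta_1}d\mu\le(1+\sigma)e^{k^2/(2n)} .
\]
Taking $k=\sqrt{2n\ln(1+\sigma)}$ gives the remaining bound.

\emph{The volume bound.} Fix $S_0$ and $N_0$ as in the proof of Theorem \ref{thm:new}.C. Let $\cK\subseteq\cR$ be a polytope with nonempty interior and with decaying trees at its vertices. Apply Lemma \ref{lem:avg} with $s=s_\sigma$, or with $s=1$ if $\sigma=\infty$. For a large multiple $N$ of $N_0$, the leaves satisfy $2c_wc_w^\top+2X_wX_w^\top\preceq S_0$. This is \eqref{eq:aff3} with $\tau_w=\frac12$. Hence $V'\ge\Lambda_n(\sigma)^{-n}\vol\cK$, and we take the supremum over $\cK$. If $\cC$ is bounded, choose $\cK$ and the trees as in the proof of Theorem \ref{thm:vol}.A. A multiple of $N_0T$ of order $\log(1/\varepsilon)$ then suffices.

\emph{Sharpness.} It is enough to treat $\sigma<\infty$, since $\Lambda_n(\sigma)\to n$. Fix a small $\eta>0$. Take \eqref{eq:plant} with $a=2$, $Q=\I$, the vectors $p_l$ from the proof of Theorem \ref{thm:vol}.B, and
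\[
\mathbb{U}=\Big\{u\in[-\sigma,1]^m\ \Big|\ \Big|\frac1m\sum_lu_l\Big|\le\eta\Big\}.
\]
The asymmetry is at most $\sigma$. Let $\psi_0$ equal $-\sigma$ on $(-\infty,-s_\sigma)$ and $1$ elsewhere. Then $\int\psi_0(\theta_1)d\mu=0$ and $\int\theta_1\psi_0(\theta_1)d\mu=\Lambda_n(\sigma)/n$. Replace the jump by a steep ramp, placed so that the mean remains zero. This gives a Lipschitz function $\psi$ with values in $[-\sigma,1]$ and $\int\theta_1\psi(\theta_1)d\mu\ge\Lambda_n(\sigma)/n-\eta$. For large $m$, uniformly over unit vectors $y$, the input with entries $u_l=\psi(y^\top p_l)$ lies in $\mathbb{U}$ and has $y^\top Wu\ge\Lambda_n(\sigma)/n-2\eta$. By \eqref{eq:supp}, the plant is locally stabilizable and
\[
\vol\cR\ge\big(\Lambda_n(\sigma)/n-2\eta\big)^n\vol\B .
\]

Now take any feasible point of \eqref{eq:new}, and index its variables along one path by the depth $t$. By \eqref{eq:aff2}, row $l$ of $U_t$ has norm at most $1-e_l^\top g_t$, and $g_t\in\mathbb{U}$. Averaging over $l$ gives $\tr(WU_t)\le1+\eta$. The inclusion $c_N+X_N\B\subseteq\cP_0$ and the symmetry of $\cP_0$ imply $X_N\B\subseteq\cP_0$. Hence $\tr X_N\le\tr S_0^{1/2}\le1$ by \eqref{eq:trace}. Taking traces in \eqref{eq:unroll} gives $\tr X_\varnothing\le1+\eta$, so that $V'\le((1+\eta)/n)^n\vol\B$. Therefore
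\[
V'\le\Big(\frac{\Lambda_n(\sigma)-2n\eta}{1+\eta}\Big)^{-n}\vol\cR ,
\]
and $\eta$ is arbitrarily small.
\end{proof}

\section{Auxiliary Geometric Result}\label{app:geom}
We use Urysohn's inequality \cite{schneider}: every convex body $\mathcal{L}\subset\mathbb{R}^n$ satisfies $\int h_{\mathcal{L}}\,d\mu\ge(\vol\mathcal{L}/\vol\B)^{1/n}$. The variational argument below is the one that characterizes the minimal mean width position \cite{gm}.
\begin{lemma}\label{lem:geom}
For every polytope $\cK\subset\mathbb{R}^n$ with nonempty interior, there is a measurable map $z$ from the unit sphere to the vertices of $\cK$ such that
\[
\det\Big(n\int z(\theta)\theta^\top d\mu(\theta)\Big)\ge\frac{\vol\cK}{\vol\B}.
\]
\end{lemma}
\begin{proof}
Let $f(M)=\int h_{\cK}(M\theta)\,d\mu(\theta)$. If $\cK$ contains a ball of radius $\rho$, then $f(M)\ge\rho\int\|M\theta\|d\mu\ge\rho\|M\|\lambda_n/n$. So the continuous function $f$ has a minimizer $M$ among the matrices of determinant one.

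Let $z(\theta)$ be a vertex that maximizes $z^\top M\theta$, with ties broken by a fixed order. The maximizer is unique outside finitely many hyperplanes, and there it is the gradient of $h_{\cK}$ at $M\theta$. Put $Z=\int z(\theta)\theta^\top d\mu$. If $\tr G=0$, then $\det(Me^{sG})=1$ for all $s$. Since $h_{\cK}$ is Lipschitz, dominated convergence gives
\[
0=\frac{d}{ds}f(Me^{sG})\Big|_{s=0}=\int z(\theta)^\top MG\theta\,d\mu=\tr(G^\top M^\top Z).
\]
Thus $M^\top Z$ is a multiple of the identity. Its trace is $\int z(\theta)^\top M\theta\,d\mu=f(M)$, so $nZ=f(M)M^{-\top}$ and $\det(nZ)=f(M)^n$. Finally, $f(M)=\int h_{M^\top\cK}\,d\mu$ and $\vol(M^\top\cK)=\vol\cK$. Urysohn's inequality gives $f(M)^n\ge\vol\cK/\vol\B$.
\end{proof}

\end{document}
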